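# A Square-Root Law for Ad Delivery with a Small Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fractional online AdWords, which includes capacitated bipartite matching, when each impression is shown in advance independently with probability $\sigma$. Every bid is at most a $1/B$ fraction of the bidder's budget. The arrival order is adversarial, but it is fixed before the sample is drawn. Learned allocation rules are known to be near optimal when $\sigma B$ is large. This paper settles the opposite regime up to constant factors: for $\sigma B\le 1$, the best competitive ratio is
$$1-\tfrac1e+\Theta\big(\sqrt{\sigma B}\big).$$

The algorithm is water-filling with two learned numbers per advertiser. It keeps its advantage when the sampled and arriving instances differ by a small constant fraction of the optimum. For independent, non-identical impressions, it beats $1-1/e$ by an absolute constant with one sample per distribution and no large-budget assumption. The law extends to integral allocations when $\sigma B^2$ exceeds a large constant. The constant in our guarantee is very small and has not been optimized.

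## 1 Introduction

Past data can help an online algorithm get around worst-case lower bounds. For ad delivery, the usual approach is to compute a weight or price for each advertiser from a sample of the traffic. The analysis then shows that, with enough data, these parameters predict every advertiser's load accurately.

This paper asks what a sample is worth when it is far too small for that.

**Online Ad Allocation:** In the AdWords problem [6], advertisers with budgets are known in advance. Impressions arrive one at a time, each with a bid from every advertiser, and must be allocated immediately. The goal is to maximize revenue. Capacitated matching is the case of $0/1$ bids. Without data, the best ratio for fractional allocation is $1-1/e$, and water-filling attains it [4, 5, 6].

**Weights from a Sample:** Lavastida, Moseley, Ravi and Xu [1] learn the proportional weights of [3] from a $\sigma$ fraction of the impressions. Their theorem needs a sample whose size is quadratic in the number $n$ of advertisers. In their experiments, however, learned weights beat water-filling with one percent of the data, which is about four sampled impressions per advertiser.

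Suppose every bid is at most $1/B$ of the bidder's budget. An advertiser making such bids needs $B$ impressions, and about $\lambda=\sigma B$ of them appear in the sample. Faw, Singla and Wang [12] obtain ratio $1-O(\epsilon)$ once $\lambda=\Omega(\epsilon^{-2}\log(n/\epsilon))$. When $\lambda$ is much less than one, a typical advertiser has none of its impressions in the sample.

**Results:** We find the order of the optimal gain throughout the range $\lambda\le1$.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following holds whenever $B\ge1$ and $0<\sigma B\le1$. Suppose an adversary fixes a sequence of impressions, and each is then shown in advance independently with probability $\sigma$. The best competitive ratio for fractional AdWords lies between*
$$1-\tfrac1e+c\sqrt{\sigma B}\qquad\text{and}\qquad 1-\tfrac1e+5\sqrt{\sigma B}.$$
*The upper bound already holds for capacitated matching.*

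The bounds do not depend on the numbers of advertisers and impressions. As $\sigma\to0$, the gain is much larger than the $\sigma$ fraction of the optimum carried by the sampled impressions themselves. The algorithm does not need their arrival times.

The guarantee is a case of Theorem 4.1, which has three further consequences.

- **One sample per distribution.** Suppose the impressions are drawn independently from unknown distributions, in a fixed order. One sample from each gives fractional ratio $1-1/e+c$, even if bids are as large as budgets.
- **Robustness.** If the sample comes from an instance at $\ell_1$ distance $\Delta$, the additional loss is $O(\sqrt{\lambda}\,\Delta)$. Half of the guaranteed gain remains when $\Delta\le\mathrm{OPT}/2400$, however small $\lambda$ is.
- **Integral allocations.** The square-root law holds for indivisible impressions when $\sigma B^2$ exceeds a large absolute constant.

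We also show that a rule that ignores earlier arrivals, such as plain proportional weights, has ratio $O(\lambda^{1/3})$. The weights must therefore be combined with the current state of the budgets.

## 2 Related Work

**Allocation with Samples:** Learning prices from a random prefix goes back to Devanur and Hayes [8]. Learnability and instance robustness of proportional weights are studied in [1, 2]. The single-sample model is due to Azar, Kleinberg and Weinberg [10]. Kaplan, Naori and Raz [9] study edge-weighted matching with a sample, against a stronger adversary that may choose the order after the sample is drawn. Near-optimal allocation from samples is obtained in [11, 12], assuming large budgets. Hebbar et al. [13] find the tight dependence on the sampling rate for covering problems.

**Matching with Partial Information:** The closest published guarantee we know in our regime comes from the semi-online model of Kumar et al. [14]. They obtain ratio $1-\delta e^{-\delta}$ for unweighted fractional matching when a $\delta$ fraction of the instance is unknown. If the sampled impressions also arrive online, this gives $1-1/e+\Omega(\sigma^2)$. Tang, Wu and Wu [15] beat $1-1/e$ for vertex-weighted matching with *known* non-identical distributions. Aamand, Chen and Indyk [17] favor advertisers of low predicted degree and analyze this rule on random graphs.

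**Techniques:** Our accounting builds on the primal-dual analysis of Buchbinder, Jain and Naor [7], who also showed that degree at most $k$ allows a gain of order $1/k$. Following advice with part of an impression and water-filling the rest appears in Choo, Jin and Shin [16]. Evaluating an impression at a random time of a run on the sample is used in [12]. Lemma C.1 is an $\ell_1$ contraction in the spirit of Crandall and Tartar [19], and we combine it with a leave-one-out argument as in [20].

## 3 Preliminaries

Let $A$ be the set of advertisers, with budgets $C_a>0$. An *impression* is a vector $b\in\mathbb R_+^A$ with $b_a\le C_a/B$ for all $a$, where $B\ge1$. Write $b^{\max}=\max_a b_a$. The zero vector stands for an absent impression. Impressions $b_1,\dots,b_m$ arrive in this order, and the algorithm solves the following program online:
$$\max\sum_{i,a}b_{ia}x_{ia}\quad\text{s.t.}\quad\sum_a x_{ia}\le1\ \ \forall i,\qquad\sum_i b_{ia}x_{ia}\le C_a\ \ \forall a,\qquad x\ge0 .$$
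We write $\mathrm{ALG}$ for its revenue and $\mathrm{OPT}$ for the expected offline optimum.

**The Sample:** One definition covers several ways of obtaining data.

**Definition 3.1.** An *instance with sampling rate* $\sigma\in(0,1]$ is a sequence of independent, finitely supported random pairs of impressions $(b_i,\hat b_i)$ such that
$$\Pr[\,b_i=b,\ \hat b_i\ne0\,]\le\sigma\Pr[\,b_i=b\,]\qquad\text{for all }b\neq0.\tag{3.1}$$
The algorithm knows the budgets, $B$, $\sigma$, and the multiset of nonzero $\hat b_i$, called the *sample*. The *drift* is $\Delta=\sum_i\Delta_i$, where
$$\Delta_i=\sum_{b\ne0}b^{\max}\,\Big|\Pr[b_i=b]-\tfrac1\sigma\Pr[\hat b_i=b]\Big| .$$

The following three models have $\Delta=0$.

- The $b_i$ are fixed, and $\hat b_i=b_i$ with probability $\sigma$ and is zero otherwise. This is the model of Theorem 1.1.
- Each impression of a fixed sequence is moved into the sample, and does not arrive, with probability $\sigma/(1+\sigma)$.
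- The vectors $b_i$ and $\hat b_i$ are independent draws from an unknown distribution $D_i$, and $\sigma=1$.

The sample may also be taken at rate $\sigma$ from a different fixed sequence, such as yesterday's traffic. Pair identical impressions of the two days, and pair the rest with zero. For matching, $\Delta$ is then the $\ell_1$ distance between impression vectors used in [1].

**Parameters:** Fix $\omega=10^{-5}$. If $\sigma B>\omega^4/4$, our algorithm discards sample entries independently so that the rate drops to $\omega^4/(4B)$. This preserves (3.1) and $\Delta$. In describing and analyzing the algorithm, we may therefore assume $\lambda=\sigma B\le\omega^4/4$. Set
$$k=\lfloor\lambda^{-1/2}\rfloor,\qquad\epsilon=\omega^2\lambda,\qquad\gamma=\epsilon k,\qquad\eta=8\gamma,\qquad h=\gamma/24 .$$
Then
$$\tfrac12\omega^2\sqrt\lambda\le\gamma\le\omega^2\sqrt\lambda,\qquad\sigma\le\gamma\le\omega^2,\qquad\gamma k\le\omega^2.\tag{3.2}$$

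**Water-Filling:** We discount bids by a slight tilt of the usual function $1-e^{-s}$. For $s\in[0,1]$, let
$$f(s)=(1-3h)(1-e^{-s})+2hs,\qquad H(s)=\int_s^1(1-f(t))\,dt,$$
and let $R=f(1)=1-\frac1e+(\frac3e-1)h$. We have $f(0)=0$, $\frac13\le f'\le1$ and $\frac12\le R\le\frac23$. Differentiation and Taylor's theorem give
$$H(s)+f(s)=R-h\,s(1-s),\tag{3.3}$$
$$\tfrac16(1-s)^2\le H(s)-(1-R)(1-s)\le\tfrac12(1-s)^2.\tag{3.4}$$
Also, $H$ is $1$-Lipschitz and $0\le H(s)\le1-s$.

Each advertiser has a *width* $W_a\ge0$ and a *score* $s_a\in[0,1]$. Its remaining budget is always $s_aW_a$. Thus $1/W_a$ acts as a weight on the remaining budget, and ordinary water-filling has $W_a=C_a$.

For a bid vector $q$ and a mass $M>0$, the operation $\mathrm{Pour}(q,M)$ is as follows. For $\beta\ge0$, let $s_a(\beta)$ be the largest $s\le s_a$ with $q_af(s)\le\beta$. The *threshold* of the pour is the least $\beta\ge0$ with
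$$\sum_{a:\,q_a>0}\frac{W_a\,(s_a-s_a(\beta))}{q_a}\le M .\tag{3.5}$$
Advertiser $a$ pays $W_a(s_a-s_a(\beta))$, and its score becomes $s_a(\beta)$. By continuity, (3.5) is an equality if $\beta>0$.

An advertiser that pays $p$ for impression $i$ receives the fraction $p/b_{ia}$ of it. So if $q\le b_i$, the pour uses at most a fraction $M$ of the impression.

## 4 Weighted Water-Filling with a Small Sample

For $X\subseteq A$, the *shortlist* $\mathrm{Top}(b,X)$ consists of the $k$ advertisers in $X$ with the largest positive bids in $b$. If fewer than $k$ bid positively, it contains all of them. Ties are broken by a fixed order on $A$.

We forecast how often each advertiser will be shortlisted. A few popular advertisers could fill every shortlist, so a small part of the sample is used first to retire them.

> **Algorithm 1: Learning the Weights**
>
> 1. Give each sample entry an independent uniform time $t_i\in[0,1]$. Call it *early* if $t_i\le\omega$ and *late* otherwise.
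> 2. Start with all advertisers active, and process the early entries in order of time. If $X$ is the current active set, entry $\hat b_i$ retires each $a\in\mathrm{Top}(\hat b_i,X)$ independently with probability $B\hat b_{ia}/C_a$. Let $A_t$ be the active set at time $t$.
> 3. For any impression $b$, define
> $$\rho_a(b)=\frac1\omega\int_0^\omega\mathbf 1[a\in\mathrm{Top}(b,A_t)]\,dt,\qquad\delta_a(b)=\epsilon\,b_a\,\rho_a(b).$$
> 4. Compute the *forecast* $z_a=\frac1\sigma\sum_{i\text{ late}}\delta_a(\hat b_i)$.

The output is a retirement time and a forecast for each advertiser. Retirement affects only $\rho$, so retired advertisers still receive impressions.

> **Algorithm 2: Weighted Water-Filling**
>
> Set $W_a=C_a+z_a$ and $s_a=C_a/W_a$. When $b_i$ arrives, write $\rho_{ia}=\rho_a(b_i)$ and do the following.
>
> 1. For each $a$ with $\rho_{ia}>0$, let $d_{ia}=\min\{\delta_a(b_i),W_a\}$. Advertiser $a$ pays $s_ad_{ia}$, and $W_a$ decreases by $d_{ia}$. Let $y_i$ be the total fraction of the impression used.
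> 2. Let $M_i=1-\frac\omega k\sum_a\rho_{ia}$. Run $\mathrm{Pour}(b_i,\,M_i-y_i)$, and call its threshold $\beta_i$.
> 3. For each $a$ with $\rho_{ia}>0$, in a fixed order, run $\mathrm{Pour}(q,\,\omega\rho_{ia}/k)$, where $q_a=b_{ia}$ and $q_{a'}=(1-\eta)b_{ia'}$ for $a'\ne a$. We say this pour *favors* $a$.

Since $\sum_a\rho_{ia}\le k$, we have $y_i\le\gamma$ and $M_i\ge1-\omega$. The three steps use total mass at most $1$. Scores never increase, and the remaining budget stays equal to $s_aW_a$. Hence the allocation is feasible.

**Theorem 4.1.** *For all $B\ge1$ and $\sigma\in(0,1]$, and every instance as in Definition 3.1, Algorithms 1 and 2 produce a fractional allocation with*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \Big(1-\frac1e+\frac\gamma{300}\Big)\mathrm{OPT}-4\gamma\Delta .$$
*Here $\frac{\omega^4}{4}\min\{1,\sqrt{\sigma B}\}\le\gamma\le\omega^2\min\{1,\sqrt{\sigma B}\}$, with $\sigma$ the original sampling rate. The algorithm does not need to know $\Delta$.*

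This gives the lower bound of Theorem 1.1 with $c=\omega^4/1200$.

The proof considers the advertiser to which the optimum gives an impression. If that advertiser is on the shortlist, Step 3 creates slack in its dual constraint, and slack of order $1/k$ is affordable. If it is outbid by $k$ others, Step 1 earns a surplus of order $\epsilon k$. The first gain vanishes at final score $0$ and the second at final score $1$. The tilt in $f$ covers these two ends.

The forecasts can be very inaccurate, and many of them may be zero. They are nearly unbiased, however, and they enter the dual bound linearly up to second-order terms. The main difficulty is that the final scores depend on the forecast errors. We control this by comparison with a run that uses no forecasts. The argument tolerates $\epsilon=O(\lambda)$, and balancing $\lambda k$ against $1/k$ gives $\sqrt\lambda$. Appendices A–D contain the full proof.

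**Corollary 4.2.** *Suppose $\Delta=0$ and $B\min\{1,\sigma B\}\ge4/c^2$. Let impressions be indivisible, with each advertiser paying the smaller of its budget and its total winning bids. Then a randomized algorithm has ratio at least $1-\frac1e+\frac c2\min\{1,\sqrt{\sigma B}\}$.*

Some restriction on bids is natural here. Without a sample, integral AdWords with arbitrary bids has ratio strictly below $1-1/e$ [18].

## 5 Limits of a Small Sample

This section uses the model of Theorem 1.1, with $\lambda=\sigma B\le1$. All bids are $0$ or $1$, and all budgets equal $C=\lceil B\rceil\le2B$.

**Theorem 5.1.** *No algorithm has ratio above $1-\frac1e+5\sqrt\lambda$, even if it is told the arrival times of the sampled impressions.*

*Proof.* We use the triangular instance of [4, 5]. Number $n$ advertisers by a uniformly random permutation. In phase $l=1,\dots,n$, there are $C$ impressions adjacent to advertisers $l,\dots,n$. The optimum is $nC$. The event that the sample is empty is independent of the permutation and has probability at least $1-2\lambda n$.

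Condition on this event. By symmetry, advertiser $j$ receives at most $C/(n-l+1)$ in expectation in each phase $l\le j$. Its expected payment is therefore at most $Cg(j/n)$, where $g(x)=\min\{1,\ln\frac1{1-x}\}$ and $g(1)=1$. Since $g$ is nondecreasing,
$$\sum_{j=1}^n g(j/n)\le n\int_0^1g+1=(1-\tfrac1e)n+1 .$$
So for some permutation the ratio is at most $1-\frac1e+\frac1n+2\lambda n$. Take $n=\lceil\lambda^{-1/2}\rceil$. ∎

Call an algorithm *static* if its split of an impression depends only on that impression's bids, the sample and private randomness. Payments are truncated at the budgets. Plain proportional weights are static.

**Proposition 5.2.** *Every static algorithm has ratio at most $10\lambda^{1/3}$.*

*Proof.* Take $r^2+r$ advertisers and a uniformly random set $X$ of $r$ of them. For each $a\notin X$, there are $C$ impressions adjacent to $X\cup\{a\}$. The optimum is $r^2C$, and the sample is empty with probability at least $1-2\lambda r^2$.

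On that event, symmetry shows that an expected fraction at most $1/(r+1)$ of the supply goes outside $X$. The expected revenue is then at most $2rC$. So for some $X$ the ratio is at most $2/r+2\lambda r^2$. Take $r=\lceil\lambda^{-1/3}\rceil$. ∎

## 6 Conclusions

For fractional ad allocation in an order fixed before sampling, a sample with $\sigma B\le1$ is worth $\Theta(\sqrt{\sigma B})$ in competitive ratio. Predictions can therefore help well before they are accurate for any single advertiser.

Our constant is far too small to explain the size of the gains observed in [1]. We have not determined the leading constant, the rate for integral allocation with large bids, or the rate when the order may depend on the sample.

## References

1. T. Lavastida, B. Moseley, R. Ravi, C. Xu. Using predicted weights for ad delivery. ACDA 2021.
2. T. Lavastida, B. Moseley, R. Ravi, C. Xu. Learnable and instance-robust predictions for online matching, flows and load balancing. ESA 2021.
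3. S. Agrawal, M. Zadimoghaddam, V. Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. ICML 2018.
4. R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.
5. B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online b-matching. Theor. Comput. Sci., 2000.
6. A. Mehta, A. Saberi, U. Vazirani, V. Vazirani. AdWords and generalized online matching. J. ACM, 2007.
7. N. Buchbinder, K. Jain, J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA 2007.
8. N. Devanur, T. Hayes. The AdWords problem: online keyword matching with budgeted bidders under random permutations. EC 2009.
9. H. Kaplan, D. Naori, D. Raz. Online weighted matching with a sample. SODA 2022.
10. P. Azar, R. Kleinberg, S. M. Weinberg. Prophet inequalities with limited information. SODA 2014.
11. R. Ghuge, S. Singla, Y. Wang. Single-sample and robust online resource allocation. STOC 2025.
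12. M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343.
13. A. Hebbar, R. Kumar, R. Levin, J. Naor, D. Panigrahi. Online algorithms with a sample: tight bounds and adversarial robustness. arXiv:2609.21889.
14. R. Kumar, M. Purohit, A. Schild, Z. Svitkina, E. Vee. Semi-online bipartite matching. ITCS 2019.
15. Z. G. Tang, H. Wu, J. Wu. (Fractional) online stochastic matching via fine-grained offline statistics. STOC 2022.
16. D. Choo, B. Jin, Y. Shin. Learning-augmented online bipartite fractional matching. arXiv:2505.19252.
17. A. Aamand, J. Chen, P. Indyk. (Optimal) online bipartite matching with degree information. NeurIPS 2022.
18. D. Panigrahi, I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than 1−1/e. arXiv:2610.41136.
19. M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. Proc. AMS, 1980.
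20. O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

## A Properties of the Learned Weights

For vectors indexed by $A$, write $\langle y,y'\rangle=\sum_ay_ay'_a$ and $\|y\|^2=\sum_ay_a^2/C_a$. The definition of $\delta$ gives
$$\delta_a(b)\le\omega^2\sigma C_a,\qquad\sum_a\delta_a(b)\le\gamma\,b^{\max}.\tag{A.1}$$

For the analysis, give every index $i$ a time and independent uniform numbers for its retirement decisions, even if $\hat b_i=0$. Let $Z=A\setminus A_\omega$ be the set of retired advertisers, and let $C(Z)$ be their total budget. Define
$$u_a=\sum_i\delta_a(b_i)=u_a^{\rm early}+u_a^{\rm late},\qquad U=\sum_au_a,\qquad V=\mathbb E[U]+\gamma\Delta,$$
where $u_a$ is split according to whether $i$ is early or late.

Let $\mathcal G$ record the early indices with their times, pairs and random numbers. It determines $\rho$ and $\delta$. Given $\mathcal G$, the late pairs are independent and have their original laws. Put $\hat\mu=\mathbb E[z\mid\mathcal G]$ and $\mu=\mathbb E[u^{\rm late}\mid\mathcal G]$.

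**Lemma A.1.** *The following hold.*

1. $\sum_a|\hat\mu_a-\mu_a|\le\gamma\Delta$ *and* $\mathbb E\sum_az_a\le V$.
2. $\mathbb E\sum_{i\ \rm late}\|\delta(\hat b_i)/\sigma\|^2\le\omega^2V$ *and* $\mathbb E\sum_{i\ \rm late}\|\delta(b_i)\|^2\le\sigma\omega^2V$.
3. $\mathbb E\sum_au_a^{\rm early}\le2\omega V$.
4. $\mathbb E[C(Z)]\le2V/\omega$.
5. $\mathbb E\|\hat\mu\|^2\le4\omega V$.

*Proof.* Part 1 follows from the second bound in (A.1) and the definition of $\Delta$. Part 2 follows from part 1 and the first bound in (A.1).

Let $\ell(b,X)$ be the sum of the bids in $\mathrm{Top}(b,X)$. It is nondecreasing in $X$ and at most $kb^{\max}$. Let $A^{-i}_t$ be the active set when entry $i$ is deleted. It is independent of everything attached to index $i$. Define
$$\ell_i=\mathbb E\int_0^\omega\ell(b_i,A_t^{-i})\,dt .$$
If $i$ is late, then $A_t=A_t^{-i}$ for all $t\le\omega$. Hence
$$\mathbb E\sum_au_a^{\rm late}=(1-\omega)\frac\epsilon\omega\sum_i\ell_i,\qquad\text{so}\qquad\epsilon\sum_i\ell_i\le2\omega\,\mathbb E[U].\tag{A.2}$$

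If $X'\subseteq X$, then $\mathrm{Top}(b,X)\cap X'\subseteq\mathrm{Top}(b,X')$. Processing an entry with the same random numbers therefore preserves inclusion of active sets, so $A_t\subseteq A_t^{-i}$ always. Index $i$ is early with probability $\omega$. It follows that $\mathbb E\sum_au_a^{\rm early}\le\epsilon\sum_i\ell_i$, which proves part 3.

The expected budget retired by entry $i$ is
$$B\,\mathbb E\int_0^\omega\ell(\hat b_i,A_t^{-i})\,dt\le\lambda(\ell_i+\omega k\Delta_i).$$
Summing over $i$ and using (A.2) and $\lambda=\epsilon/\omega^2$ proves part 4.

For part 5, let $\mathcal F_t$ record the indices with $t_i\le t$, with their times, pairs and random numbers. Given $\mathcal F_t$, the remaining times are independent and uniform on $(t,1]$. So advertiser $a$ is retired at rate
$$r_a(t)=\frac{B}{(1-t)C_a}\sum_{i:\,t_i>t}\ \sum_b\Pr[\hat b_i=b]\ b_a\,\mathbf 1[a\in\mathrm{Top}(b,A_t)].$$
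Let $\Lambda_a(t)=\int_t^\omega r_a$. Then $\mathbb E[\Lambda_a(t)\mid\mathcal F_t]$ is the conditional probability that $a$ retires during $(t,\omega]$, which is at most $1$. Therefore
$$\mathbb E[\Lambda_a(0)^2]=2\,\mathbb E\int_0^\omega r_a(t)\Lambda_a(t)\,dt\le2\,\mathbb E[\Lambda_a(0)]=2\Pr[a\in Z].$$
Every late index contributes to $r_a(t)$ for all $t\le\omega$, so $\hat\mu_a\le\omega C_a\Lambda_a(0)$. Thus $\mathbb E\|\hat\mu\|^2\le2\omega^2\,\mathbb E[C(Z)]\le4\omega V$. ∎

## B The Primal-Dual Analysis

The lemmas in this section hold for every outcome of the randomness. Let $s_a$ denote the *final* score of $a$. Fix an optimal allocation $x^*$ of the realized impressions, and put
$$o_{ia}=b_{ia}x^*_{ia},\qquad O_a=\sum_io_{ia},\qquad O=\sum_aO_a .$$
Step 2 and the monotonicity of scores give $\beta_i\ge b_{ia}f(s_a)$ for all $i$ and $a$. Define the nonnegative slacks
$$S_{ia}=\beta_i-b_{ia}f(s_a),\qquad S_i=\beta_i-\sum_ao_{ia}f(s_a),\qquad S=\sum_iS_i+\sum_a(C_a-O_a)H(s_a).$$
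Note that $S_i\ge\sum_ax^*_{ia}S_{ia}$.

The parts of the optimum on and off the shortlists are measured by
$$P=\sum_{i,a}o_{ia}\rho_{ia}f(s_a),\qquad Q=\sum_{i,a}o_{ia}(1-\rho_{ia})(1-s_a).$$
The surplus and deficit of Step 1 are
$$G^+=\epsilon\sum_{i,a}\rho_{ia}(Rb_{ia}-\beta_i)^+,\qquad G^-=\epsilon\sum_{i,a}\rho_{ia}(\beta_i-Rb_{ia})^+ .$$
Let $Y=\sum_i\beta_i$. Since $RU\le G^++\gamma Y$, we have
$$U\le2G^++2\gamma Y,\qquad Y\le O+S.\tag{B.1}$$
Finally, applying $H$ and constants coordinatewise, define the forecast error
$$\mathcal E=\tfrac12\|z\|^2+\sum_a(u_a-C_a)^+-\big\langle z-u,\ H(s)-(1-R)\big\rangle .$$

**Lemma B.1.** $\ \mathrm{ALG}\ge(R-8\omega\gamma)\,O-h(3P+Q)+\frac12S+\frac14G^+-G^--\mathcal E$.

*Proof.* Let $\Psi$ be the sum over advertisers of the current width times $H$ of the current score. If a pour with threshold $\beta$ lowers the score of $a$ from $t$ to $t'$, then $a$ pays
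$$W_a\big(H(t')-H(t)\big)+W_a\int_{t'}^tf .$$
On this interval $q_af\ge\beta$. So a pour of mass $M$ earns at least the increase in $\Psi$ plus $\beta M$.

A sale in Step 1 at score $t$ earns $td_{ia}$ and lowers $\Psi$ by $H(t)d_{ia}$. It also removes mass $td_{ia}/b_{ia}$ from Step 2. Writing $X_{ia}=H(t)+t(1-\beta_i/b_{ia})$, we get
$$\mathrm{ALG}\ge\Psi_{\rm end}-\Psi_{\rm start}+\sum_{i,a}d_{ia}X_{ia}+\sum_i\Pi_i .\tag{B.2}$$
Here $\Pi_i$ is $M_i\beta_i$ plus the sum of threshold times mass over the pours of Step 3. We bound the three parts in turn.

*The potential.* The final width of $a$ is $(C_a+z_a-u_a)^+$. Using (3.4) for the initial score,
$$\Psi_{\rm end}-\Psi_{\rm start}\ge\sum_a(C_a+z_a-u_a)H(s_a)-(1-R)\sum_az_a-\tfrac12\|z\|^2 .$$

*Step 1.* Let $x=R-\beta_i/b_{ia}$, so $x\le\frac23$. By (3.4),
$$X_{ia}\ge1-R+tx+\tfrac16(1-t)^2\ge1-R+\tfrac14x^+-(-x)^+ .$$
For $x\le0$ the last step uses $t\le1$. For $x\in[0,\frac23]$ it is linear in $x$ and holds at both endpoints. Also $X_{ia}\le1$ and $\sum_i(\delta_a(b_i)-d_{ia})\le(u_a-C_a)^+$. Hence
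$$\sum_{i,a}d_{ia}X_{ia}\ge(1-R)U+\tfrac14G^+-G^--\sum_a(u_a-C_a)^+ .$$

*The thresholds.* Every threshold in Step 3 is at least $(1-\eta)b_{ia}f(s_a)$ for all $a$. These pours have total mass $1-M_i\le\omega$. Therefore
$$\Pi_i\ge\sum_ao_{ia}f(s_a)+\tfrac12S_i-\omega\eta\sum_ao_{ia}.$$

Substituting into (B.2) gives
$$\mathrm{ALG}\ge\sum_aO_a\big(H(s_a)+f(s_a)\big)-8\omega\gamma O+\tfrac12S+\tfrac14G^+-G^--\mathcal E .$$
Now apply (3.3). Since $s\le3f(s)$, we have $\sum_aO_as_a(1-s_a)\le3P+Q$, and the lemma follows. ∎

The next two lemmas pay for $P$ and $Q$.

**Lemma B.2.** $\ S\ge8\gamma P-96\,\omega\gamma\,O-\omega\sum_az_a$.

*Proof.* Fix $a$ with $O_a>0$. For an impression $i$ with $\rho_{ia}>0$, say that $a$ *wins* $i$ if it takes the whole mass of the pour favoring it. It then pays $\omega\rho_{ia}b_{ia}/k$ in that pour.

Suppose $a$ does not win $i$, and let $\beta'$ be the threshold of that pour. If $\beta'=0$, then $s_a=0$. Otherwise the whole mass is used, so some $a'\ne a$ has its score lowered. Its undiscounted value $b_{ia'}f(\cdot)$ was at most $\beta_i$ after Step 2, so
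$$(1-\eta)\beta_i\ge\beta'\ge b_{ia}f(s_a).$$
In both cases,
$$x^*_{ia}S_{ia}\ge\eta\,o_{ia}\rho_{ia}f(s_a).\tag{B.3}$$

For the impressions that $a$ wins, put $\pi_i=o_{ia}\rho_{ia}$ and $\pi=\sum_i\pi_i\le O_a$. Winning $i$ lowers the score of $a$ by at least $\theta\pi_i$, where $\theta=\omega/(k(C_a+z_a))$. So just after Step 2 of impression $i$, its score is at least $s_a+\theta\sum_{j\ge i}\pi_j$. Since $f'\ge\frac13$,
$$\sum_{i\text{ won}}x^*_{ia}S_{ia}\ge\frac\theta3\sum_i\pi_i\sum_{j\ge i}\pi_j\ge\frac{\theta\pi^2}6 .$$
Also $H(s_a)\ge(1-s_a)/3\ge\theta\pi/3$. Because $\pi\le O_a\le C_a$, we have $(\pi+C_a-O_a)/C_a\ge\pi/O_a$. It follows that
$$\begin{aligned}\sum_{i\text{ won}}x^*_{ia}S_{ia}+(C_a-O_a)H(s_a)&\ge\frac\omega{6k}\cdot\frac{C_a}{C_a+z_a}\cdot\frac{\pi^2}{O_a}\ \ge\ \frac\omega{6k}\Big(\frac{\pi^2}{O_a}-z_a\Big)\\&\ge\eta\pi-\frac{3k\eta^2}{2\omega}O_a-\omega z_a .\end{aligned}$$
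The second inequality uses $\pi^2/O_a\le C_a$, and the third is the AM–GM inequality. By (3.2), $3k\eta^2/(2\omega)\le96\omega\gamma$. Add (B.3) over the impressions not won, use $f\le1$, and sum over $a$. ∎

**Lemma B.3.** $\ G^+\ge\gamma\big(\frac13Q-S-C(Z)\big)$ *and* $G^-\le\gamma\big(P+S+C(Z)\big)$.

*Proof.* Fix $i$ and $t\in[0,\omega]$, and let $T=\mathrm{Top}(b_i,A_t)$. Put
$$g^+=\frac1k\sum_{a\in T}(Rb_{ia}-\beta_i)^+,\qquad g^-=\frac1k\sum_{a\in T}(\beta_i-Rb_{ia})^+ .$$
Then $G^\pm$ is $\gamma$ times the sum over $i$ of the average of $g^\pm$ over $t$. We always have $g^+\ge0$ and $g^-\le\beta_i$.

Call $a$ *outbid* if $b_{ia}>0$ and $a\in A_t\setminus T$. In that case $T$ has $k$ members, all bidding at least $b_{ia}$. Since $R-f(s_a)\ge(1-s_a)/3$,
$$g^+\ge Rb_{ia}-\beta_i\ge\tfrac13b_{ia}(1-s_a)-S_{ia},\qquad g^-\le(\beta_i-Rb_{ia})^+\le S_{ia}.$$
Average these bounds with weight $x^*_{ia}$ on each outbid $a$, and put the remaining weight on the trivial bounds. This gives
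$$g^+\ge\tfrac13\sum_{a\text{ outbid}}o_{ia}(1-s_a)-S_i,\qquad g^-\le S_i+\sum_{a\text{ not outbid}}o_{ia}f(s_a).$$
An advertiser $a\notin Z$ with $b_{ia}>0$ is outbid for exactly a fraction $1-\rho_{ia}$ of the times $t$. The advertisers in $Z$ satisfy $\sum_{a\in Z}O_a\le C(Z)$. Averaging over $t$ and summing over $i$ proves both claims. ∎

## C Bounding the Forecast Error

For score vectors $s,s'$, define
$$\mathrm{dist}(s,s')=\sum_aC_a\Big|\int_{s'_a}^{s_a}f\Big| .$$
Since $f(t)\ge t/3$, we have $\sum_aC_a(s_a-s'_a)^2\le6\,\mathrm{dist}(s,s')$. By Cauchy–Schwarz, every vector $y$ satisfies
$$|\langle y,H(s)-H(s')\rangle|\le\|y\|\sqrt{6\,\mathrm{dist}(s,s')}.\tag{C.1}$$

**Lemma C.1.** *Suppose two runs pour with the same bid vector $q$. The first has widths $W$, mass $M$ and threshold $\beta$, and it lowers the score of each $a$ by $e_a$. The second has widths $C$ and mass $M^\circ\ge M$. Then the distance between their score vectors increases by at most*
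$$\beta(M^\circ-M)+\sum_a|W_a-C_a|\,e_a .$$

*Proof.* Consider points $(a,t)$ with $q_a>0$ and $t\in(0,1)$, and give such a point the value $w=q_af(t)$. Let $\nu$ and $\nu_W$ be the measures with densities $C_a/q_a$ and $W_a/q_a$ in $t$. A point is *available* in a run if $t$ is below the score of $a$. Apart from advertisers whose scores do not move because $q_a=0$, the distance is $\int w\,d\nu$ over the points available in exactly one run.

Let $\beta^\circ$ be the second threshold. Each pour removes the available points whose value exceeds its threshold. Call the removed sets $T$ and $T^\circ$. By (3.5),
$$\nu_W(T)\le M,\qquad\beta\,\nu_W(T)=\beta M,\qquad\nu(T^\circ)\le M^\circ,\qquad\beta^\circ\nu(T^\circ)=\beta^\circ M^\circ .$$
Let $\mathrm{err}=\int_Tw\,d|\nu-\nu_W|$, which is at most $\sum_a|W_a-C_a|e_a$. Only points removed by exactly one run affect the distance.

Suppose $\beta^\circ\ge\beta$. A point of $T^\circ\setminus T$ has value above $\beta$, so it was unavailable in the first run, and its removal lowers the distance. A point of $T\setminus T^\circ$ raises the distance only if it stays available in the second run, which forces $w\le\beta^\circ$. The increase is therefore at most
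$$\begin{aligned}\int_{T\setminus T^\circ}\min\{w,\beta^\circ\}\,d\nu-\beta^\circ\nu(T^\circ\setminus T)&=\int_T\min\{w,\beta^\circ\}\,d\nu-\beta^\circ M^\circ\\&\le\beta^\circ(M-M^\circ)+\mathrm{err}\ \le\ \mathrm{err}.\end{aligned}$$

Suppose $\beta>\beta^\circ$. With the roles exchanged, the increase is at most
$$\beta\nu(T^\circ\setminus T)-\beta\nu(T\setminus T^\circ)=\beta\nu(T^\circ)-\beta\nu(T)\le\beta(M^\circ-M)+\mathrm{err}.$$
The last step uses $w\ge\beta$ on $T$. ∎

**Lemma C.2.** $\ \mathbb E[\mathcal E]\le\omega\big(19V+2\gamma\,\mathbb E[Y]+3\gamma\,\mathrm{OPT}\big)+3\gamma\Delta$.

*Proof.* By conditional independence and Lemma A.1, both $\mathbb E\|z\|^2$ and $\mathbb E\|u^{\rm late}-\mu+\hat\mu\|^2$ are at most $5\omega V$. The inequality $(x-C_a)^+\le x^2/(4C_a)$ gives
$$(u_a-C_a)^+\le u_a^{\rm early}+|\mu_a-\hat\mu_a|+\frac{(u_a^{\rm late}-\mu_a+\hat\mu_a)^2}{4C_a}.$$
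The coordinates of $H(s)-(1-R)$ lie in $[-1,1]$. Using Lemma A.1 again,
$$\mathbb E[\mathcal E]\le8\omega V+\gamma\Delta-\mathbb E\big\langle z-u^{\rm late},\,H(s)-(1-R)\big\rangle.\tag{C.2}$$

Define the *reference run* to be Algorithm 2 with the same $\rho$, with $z=0$, and with Step 1 omitted. Its widths always equal $C$. Let $s^\circ$ be its final scores, and let $v_i$ be its revenue from impression $i$. The run is feasible, so $\mathbb E\sum_iv_i\le\mathrm{OPT}$.

The initial distance between the actual and reference runs is at most $\sum_az_a$. At all times $|W_a-C_a|\le z_a+u_a$, and each score falls by at most $1$ in total. The masses differ only in Step 2, by $y_i\le\gamma$. Lemma C.1 therefore gives
$$\mathbb E\,\mathrm{dist}(s,s^\circ)\le\mathbb E\Big[2\sum_az_a+U+\gamma Y\Big]\le3V+\gamma\,\mathbb E[Y].\tag{C.3}$$

Let $s^{(i)}$ be the final scores of the reference run when impression $i$ is skipped. Just after impression $i$, the two reference runs are at distance at most $v_i$. By Lemma C.1 the distance does not grow afterwards, so
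$$\mathrm{dist}(s^\circ,s^{(i)})\le v_i.\tag{C.4}$$

For late $i$, put $\zeta_i=\delta(\hat b_i)/\sigma-\delta(b_i)$, so that $z-u^{\rm late}=\sum_i\zeta_i$. Let $\xi=\sum_i\zeta_i-(\hat\mu-\mu)$. With sums over late $i$, the inner product in (C.2) equals
$$\langle\xi,H(s)-H(s^\circ)\rangle+\langle\hat\mu-\mu,H(s)-H(s^\circ)\rangle+\sum_i\langle\zeta_i,H(s^\circ)-H(s^{(i)})\rangle+\sum_i\langle\zeta_i,H(s^{(i)})-(1-R)\rangle .$$
We bound the absolute value of the expectation of each term.

*First term.* Given $\mathcal G$, the vector $\xi$ is a sum of independent centered vectors. Each $\zeta_i$ is a difference of two nonnegative vectors, so Lemma A.1(2) gives $\mathbb E\|\xi\|^2\le2\omega^2V$. By (C.1) and (C.3), the bound is
$$\sqrt{12\,\omega^2V\,(3V+\gamma\mathbb E[Y])}\le\omega\,(8V+2\gamma\,\mathbb E[Y]).$$

*Second term.* The bound is $\gamma\Delta$, by Lemma A.1(1).

*Third term.* The revenue $v_i$ depends only on $\rho$ and $b_1,\dots,b_i$, and it vanishes if $b_i=0$. So for late $i$, condition (3.1) gives
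$$\mathbb E\big[v_i\mathbf 1[\hat b_i\ne0]\mid\mathcal G\big]\le\sigma\,\mathbb E[v_i\mid\mathcal G].$$
By (C.1), (C.4), Cauchy–Schwarz and Lemma A.1(2), the bound is
$$\begin{aligned}\mathbb E\sum_i\big(\|\delta(\hat b_i)/\sigma\|+\|\delta(b_i)\|\big)\sqrt{6v_i}&\le\sqrt{\omega^2V\cdot6\sigma\,\mathrm{OPT}}+\sqrt{\sigma\omega^2V\cdot6\,\mathrm{OPT}}\\&\le3\omega\,(V+\gamma\,\mathrm{OPT}),\end{aligned}$$
where we used $\sigma\le\gamma$.

*Fourth term.* Given $\mathcal G$, the vectors $\zeta_i$ and $s^{(i)}$ are independent, and $\sum_a|\mathbb E[\zeta_{ia}\mid\mathcal G]|\le\gamma\Delta_i$. The bound is $\gamma\Delta$.

Substituting the four bounds into (C.2) proves the lemma. ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* In this proof, $P,Q,S,G^\pm,U$ and $Y$ denote expectations. Lemma A.1(4) and (3.2) give $\gamma\,\mathbb E[C(Z)]\le2\omega V$. Lemmas B.2 and B.3 then give
$$\gamma P\le\tfrac18\big(S+96\omega\gamma\,\mathrm{OPT}+\omega V\big),\qquad\tfrac13\gamma Q\le G^++\gamma S+2\omega V,\qquad G^-\le\gamma P+\gamma S+2\omega V .$$
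Since $h=\gamma/24$,
$$h(3P+Q)+G^-\le\tfrac18G^++\tfrac98(\gamma P+\gamma S+2\omega V)\le\tfrac18G^++\tfrac14S+14\omega\gamma\,\mathrm{OPT}+3\omega V .$$
Combining this with Lemmas B.1 and C.2,
$$\mathbb E[\mathrm{ALG}]\ge(R-25\omega\gamma)\,\mathrm{OPT}+\tfrac14S+\tfrac18G^+-22\omega V-2\omega\gamma Y-3\gamma\Delta .$$
By (B.1) and $V=U+\gamma\Delta$,
$$22\omega V+2\omega\gamma Y\le44\omega G^++46\omega\gamma\,(\mathrm{OPT}+S)+22\omega\gamma\Delta .$$
With $\omega=10^{-5}$, the resulting coefficients of $S$ and $G^+$ are positive. Dropping these terms leaves
$$\mathbb E[\mathrm{ALG}]\ge(R-71\omega\gamma)\,\mathrm{OPT}-4\gamma\Delta .$$
Finally, $R\ge1-\frac1e+\frac\gamma{240}$ and $\frac1{240}-71\omega\ge\frac1{300}$. The bounds on $\gamma$ follow from (3.2), because after discarding entries $\lambda=\min\{\sigma B,\omega^4/4\}$. ∎

*Proof of Corollary 4.2.* Simulate the fractional algorithm, and independently give each impression $i$ to advertiser $a$ with probability $x_{ia}$. Condition on $x$. Let $p\le C_a$ be the fractional payment of $a$, and let $J$ be its total winning bids. Then $\mathbb E[J]=p$ and $\mathrm{Var}(J)\le pC_a/B$.

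If $p\ge C_a/2$, then
$$\mathbb E(J-C_a)^+\le\tfrac12\sqrt{\mathrm{Var}(J)}\le p/\sqrt B .$$
Otherwise,
$$\mathbb E(J-C_a)^+\le\frac{\mathrm{Var}(J)}{4(C_a-p)}\le\frac{p}{2B}.$$
So rounding lowers the ratio by at most $1/\sqrt B$. By assumption, this is at most $\frac c2\min\{1,\sqrt{\sigma B}\}$. ∎
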